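\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ser}{ser}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Cube-Root Waterfall for Sparse Superposition Codes\\ with Precomputed AMP Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard approximate message passing (AMP) decoder for sparse superposition codes takes its parameters from a state evolution that is computed in advance. We study the error probability of this decoder, without modifying it, at rates just below its threshold. We assume Gaussian noise, a Gaussian design, a fixed section size, and a threshold set by a single non-degenerate tangency. Let $n$ be the block length and let $\Delta\to0$ be the gap to the threshold. The known scaling law for iterative decoding suggests a waterfall at $\Delta\asymp n^{-1/2}$. We show that it lies at $\Delta\asymp n^{-1/3}$. If $n\Delta^3\to\rho\in(0,\infty]$, the probability of missing the target section error rate is asymptotically between the Gaussian tails $\mc Q(c_2\sqrt\rho)$ and $\mc Q(c_1\sqrt\rho)$, and the lower bound survives $c_3\log n$ extra iterations. The cause is the precomputation. When the noise level is estimated from the residual, the same decoder succeeds with probability tending to one if $\Delta\ge n^{-a}$ for some $a<2/5$. Both results follow from a state evolution with one Gaussian shift, which we show describes AMP over the $\Theta(\Delta^{-1/2})$ iterations that decoding takes.
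\end{abstract}

\section{Introduction}

Sparse superposition codes, or SPARCs, were introduced by Barron and Joseph \cite{JB1,JB2} for the channel with additive $\mc N(0,\sigma^2)$ noise and average input power $P$. They can be decoded by soft-decision iterative methods \cite{BC}, of which approximate message passing (AMP) \cite{BK,RGV} has become the standard one. For a fixed number of iterations, the performance of AMP converges to the prediction of a scalar recursion called state evolution.

Rush and Venkataramanan \cite{RV} bounded the error probability of this decoder after $T$ iterations at a finite block length $n$. The exponent in their bound carries a factor $(T!)^{-17}$, so the bound is informative only for $T=O(\log n/\log\log n)$. They left open the true dependence on $T$, and they discussed simulations in which the decoder departs from state evolution. The question matters most in the \emph{waterfall}, the range of rates over which the error probability falls to nearly zero. There $T$ grows as a power of $n$.

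There is a standard expectation for the waterfall of an iterative decoder. At distance $\Delta$ from the threshold, the error probability should be close to $\mc Q(c\sqrt n\,\Delta)$, where $\mc Q$ is the Gaussian tail function. Amraoui, Montanari, Richardson and Urbanke \cite{AMRU} proved this law for LDPC ensembles with a single critical point on the erasure channel, and conjectured it for general channels.

In this paper we show that the decoder of \cite{RGV,RV} does not obey such a law. With a fixed section size and a single non-degenerate critical point, its error probability is governed by $n\Delta^3$. State evolution spends about $\Delta^{-1/2}$ iterations in a bottleneck. The randomness of the code and the noise changes the time that the decoder spends there by about $(n\Delta^3)^{-1/2}$ iterations. If the decoder is late by more than a fixed number of iterations, the precomputed parameters move on without it. Its estimates become overconfident and it falls back behind the bottleneck. Estimating the noise level online, as proposed by Greig and Venkataramanan \cite{GV}, removes this failure, and we prove that it improves the exponent.

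Existing analyses of AMP do not reach this regime. The general finite-sample results \cite{RV16,CCPV} cover $o(\log n/\log\log n)$ iterations. Li and Wei \cite{LW22,LW24} reach polynomially many iterations in problems where the error terms contract, and Li, Fan and Wei \cite{LFW} come within $n^{-1/9}\log n$ of the continuous transition in $\mathbb Z_2$ synchronization. In our problem the slope of state evolution passes through one and then exceeds it. Moreover, the progress made in each iteration of the bottleneck must be known to accuracy $o(n^{-1/2})$.

\subsection{The sparse regression codebook}

The design matrix $A$ has $n$ rows, $N=ML$ columns and independent $\mc N(0,1)$ entries. The message $\beta\in\reals^N$ has $L$ sections of length $M\ge2$. Section $\ell$ has one non-zero entry, equal to $\sqrt{LP_\ell}$, and the positions of these entries are independent and uniform. The codeword is $A\beta/\sqrt L$. The rate is $R=(\log M)/\alpha$, where $\alpha=n/L$. After multiplying the channel output by $\sqrt L$, the decoder sees
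\begin{equation}
y=A\beta+\sqrt L\,w,\qquad w\sim\mc N(0,\sigma^2\mathsf I_n).
\end{equation}
We keep $M$ fixed and take $P_\ell=\int_{(\ell-1)/L}^{\ell/L}\mathsf p(u)\,du$. Here $\mathsf p$ is a fixed function of bounded variation on $[0,1]$, bounded below by a positive constant, with integral $P$. This includes the flat allocation and the exponential allocation of \cite{RV}.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_r$ for the $\ell_r$ norm, $\|\cdot\|$ for the operator norm, $A^*$ for the transpose, and $\proj_V$ for orthogonal projection onto $V$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the iteration, and $\tO$ also hides powers of $\log n$. An event holds \emph{with high probability} if its probability tends to one.

\subsection{The AMP channel decoder}

For an index $i$ in section $\ell$, let
\[
\eta_i(x)=\sqrt{LP_\ell}\;\frac{\exp(x_i\sqrt{LP_\ell})}{\sum_{j\in\text{section }\ell}\exp(x_j\sqrt{LP_\ell})}.
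\]
On each section, $\eta$ is bounded and has bounded derivatives of every order. Its Jacobian $\eta'$ is block diagonal and positive semidefinite, and $\dv\eta=\tr\eta'=LP-|\eta|^2$. Starting from $m_0=0$ and $z_0=y$, AMP computes
\begin{equation}\label{eq:amp}
X_k=\lambda_k\Big(m_k+\frac{A^*z_k}{n}\Big),\qquad m_{k+1}=\eta(X_k),\qquad
z_{k+1}=y-Am_{k+1}+\frac{\lambda_k\dv\eta(X_k)}{n}\,z_k .
\end{equation}
The decision at iteration $k$ selects the largest entry in each section of $X_k$. The \emph{section error rate} $\mc E_k$ is the fraction of wrong decisions.

The parameter $\lambda_k$ is the signal-to-noise ratio that the decoder assumes. For a standard Gaussian vector $Z$, an assumed ratio $\lambda$ and a true ratio $t$, define
\begin{equation}
\psi(\lambda,t)=\frac1L\Ex\big|\beta-\eta\big(\lambda(\beta+Z/\sqrt t)\big)\big|^2,\qquad
F(\lambda,t)=\frac{\alpha}{\sigma^2+\psi(\lambda,t)},\qquad F(t)=F(t,t).
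\end{equation}
State evolution is the sequence $s_0=\alpha/(\sigma^2+P)$, $s_{k+1}=F(s_k)$. We consider two decoders.
\begin{itemize}
\item The \emph{precomputed} decoder uses $\lambda_k=s_k$. Up to a change of scale, this is exactly the decoder of \cite{RGV,RV}, whose effective noise variance is $\alpha/s_k$.
\item The \emph{online} decoder of \cite{GV} uses $\lambda_k=\hat t_k$, where $\hat t_k:=n^2/|z_k|^2$.
\end{itemize}

\subsection{Structure of the paper and main contributions}

\begin{itemize}
\item Section \ref{sec:se} states the assumption on the threshold, under which all our results hold. It then studies state evolution with a small constant shift.
\item Section \ref{sec:perf} gives the results. Theorem \ref{thm:pre} locates the waterfall of the precomputed decoder at $\Delta\asymp n^{-1/3}$. Theorem \ref{thm:on} shows that the online decoder is reliable down to $\Delta=n^{-a}$ for any $a<2/5$. Theorem \ref{thm:se} describes the whole trajectory of each decoder in these ranges.
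\item Section \ref{sec:proof} derives the theorems from a tracking lemma, which is proved in Section \ref{sec:track}. This lemma is the main technical contribution.
\end{itemize}

\section{State evolution near the threshold}\label{sec:se}

The function $\Psi(t)=\psi(t,t)$ is a minimum mean squared error. By \cite{PP},
\[
\kappa(t):=-\Psi'(t)=L^{-1}\Ex\tr\big[\eta'(t\beta+\sqrt tZ)^2\big]>0 .
\]
Since $\mathsf p$ has bounded variation, $\psi$ and its derivatives converge at rate $O(1/L)$ on compact subsets of $(0,\infty)^2$. Let $\Phi(t)$ be the limit of $t(\sigma^2+\Psi(t))$. In the limit, state evolution advances at $t$ exactly when $\Phi(t)<\alpha$. Let $\ser(t)$ be the limiting section error rate of decisions based on $\beta+Z/\sqrt t$. It is continuous and strictly decreasing.

\begin{assum}\label{as}
There are $0<t_*<t^\circ$ such that $t_*$ is the unique maximizer of $\Phi$ on $[0,t^\circ]$ and $\Phi''(t_*)<0$. The target section error rate $\epsilon$ satisfies $\ser(t^\circ)<\epsilon<\ser(t_*)$.
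\end{assum}

For every $M$ and $\mathsf p$, such points exist for almost every sufficiently small $\sigma^2$. Indeed, $t\Psi(t)$ is positive and vanishes at $0$ and $\infty$, so $\Phi$ is not monotone when $\sigma^2$ is small. By Sard's theorem, all critical points of $\Phi$ are non-degenerate for almost every $\sigma^2$, and the first one can serve as $t_*$.

The threshold, the gap and the scheduled stopping time are
\[
R_*=\frac{\log M}{\Phi(t_*)},\qquad \Delta=R_*-R,\qquad T=\min\{k:s_k\ge t^\circ\}.
\]
Throughout, $\Delta\to0$ and $\Delta\ge n^{-2/5}$. Put $D(t)=F(t)-t$. On a fixed neighborhood of $[s_0,F(t^\circ)]$ we have $F'\asymp1$ and, for a constant $\mathsf b>0$,
\begin{equation}\label{eq:D}
D(t)\asymp\Delta+(t-t_*)^2,\qquad D'(t)=2\mathsf b(t-t_*)+O(D(t)),\qquad D(F(t))=D(t)F'(t)e^{O(D(t))}.
\end{equation}
The last relation is the mean value theorem applied to $F(F(t))-F(t)$. Thus $\sqrt D$ is Lipschitz, $D$ changes by a bounded factor over one step, and sums along the orbit are comparable to integrals against $dt/D(t)$. With $I_k=\sum_{j=1}^k1/D(s_j)$, this gives
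\begin{equation}\label{eq:I}
T\asymp\Delta^{-1/2},\qquad I_T\asymp\Delta^{-3/2},\qquad I_k\lesssim\big(\Delta+(t_*-s_k)_+^2\big)^{-3/2}.
\end{equation}

\begin{lem}\label{lem:mis}
On compact subsets of $(0,\infty)^2$ we have $F(t)-F(\lambda,t)\asymp(\lambda-t)^2$. If $t\ge\lambda$, then $F(\lambda,t)\ge F(\lambda)$.
\end{lem}

For a real number $\Gamma$, the \emph{shifted state evolution} starts at $x_0=s_0$ and follows
\begin{equation}\label{eq:x}
x_{k+1}=F(s_k,x_k)+\Gamma\quad\text{(precomputed)},\qquad x_{k+1}=F(x_k)+\Gamma\quad\text{(online)}.
\end{equation}
The number $\nu=\Gamma I_T$ measures how many iterations it gains on the schedule in the bottleneck.

\begin{lem}\label{lem:shift}
Fix a small $\epsilon_0>0$ with $\ser(t^\circ-\epsilon_0)<\epsilon<\ser(t_*+\epsilon_0)$. There are constants $c_0,\nu_1,\nu_2>0$ such that the following hold for large $n$, uniformly for $\nu$ in any bounded set.

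(a) For both recursions, and all $k\le T$ with $|\nu|(s_k-t_*)\le c_0$,
\[
|x_k-s_k|\le\tfrac12\big(\sqrt\Delta+|s_k-t_*|\big),\qquad \sum_{j\le k}|x_j-s_j|\le\epsilon_0,\qquad
\sum_{j\le k}\frac{(x_j-s_j)^2}{D(s_j)}\lesssim\nu^2\big(\sqrt\Delta+(s_k-t_*)_+\big).
\]

(b) For the precomputed recursion with $\nu\ge-\nu_1$, we have $x_T\ge t^\circ-\epsilon_0$.

(c) For the precomputed recursion with $\nu\le-\nu_2$, we have $\max_{k\le T}x_k\le t_*+\epsilon_0$ and $t_*-x_T\gtrsim1$.
\end{lem}

Both lemmas are proved in Appendix \ref{app:se}.

\section{Performance of the AMP decoder}\label{sec:perf}

\begin{thm}\label{thm:pre}
Fix $M,\mathsf p,\sigma^2,t^\circ,\epsilon$ satisfying Assumption \ref{as}. There are constants $c_1,c_2,c_3>0$ with the following property. If $\Delta\to0$ and $n\Delta^3\to\rho\in(0,\infty]$, then the precomputed decoder satisfies
\begin{align}
\limsup_{n\to\infty}\Prob(\mc E_T>\epsilon)&\le\mc Q(c_1\sqrt\rho),\label{eq:up}\\
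\liminf_{n\to\infty}\Prob\big(\mc E_k>\epsilon\text{ for all }k\le T+c_3\log n\big)&\ge\mc Q(c_2\sqrt\rho).\label{eq:low}
\end{align}
\end{thm}

\begin{thm}\label{thm:on}
Under Assumption \ref{as}, let $\Delta\to0$ with $\Delta\ge n^{-a}$ for some $a<2/5$. Stop the online decoder at $\hat T=\min\{k:\hat t_k\ge t^\circ\}$. Then with high probability $\hat T=O(\Delta^{-1/2})$ and $\mc E_{\hat T}\le\epsilon$. If in addition $\liminf n\Delta^3>0$, then $(\hat T-T)_+$ is bounded in probability.
\end{thm}

\begin{thm}\label{thm:se}
In the setting of either theorem, there is a random variable $\Gamma$, on an extended probability space, such that the corresponding recursion \eqref{eq:x} satisfies
\[
\max_{k\le T'}\big(|\hat t_k-x_k|+|\mc E_k-\ser(x_k)|\big)\to0\quad\text{in probability}.
\]
Here $T'=T$ for the precomputed decoder and $T'=1+\min\{k:x_k\ge t^\circ\}$ for the online decoder. Moreover, $\sqrt n\,\Gamma$ converges in distribution to $\mc N(0,\mathsf V)$, where
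\[
\mathsf V=t_*^2\Big(\frac{\mathsf v}{\kappa_*}-2\Big)>0,\qquad \kappa_*=\lim\kappa(t_*),\qquad
\mathsf v=\lim\frac1L\mathrm{Var}\Big(\big|\beta-\eta(t_*\beta+\sqrt{t_*}Z)\big|^2\Big).
\]
\end{thm}

\textbf{Remarks}:
\begin{enumerate}
\item Probabilities are over $A$, $\beta$ and $w$. Both decoders run \eqref{eq:amp} as written.
\item Both bounds in Theorem \ref{thm:pre} tend to $1/2$ as $\rho\to0$, and both are $e^{-\Theta(\rho)}$ as $\rho\to\infty$. A law of the form $\mc Q(c\sqrt n\,\Delta)$ would predict vanishing error for every $\rho>0$.
\item At block length $\rho\Delta^{-3}$, the precomputed decoder fails with probability bounded away from zero, even with $c_3\log n$ extra iterations. The online decoder needs only a bounded number of extra iterations there, and it is already reliable at block length $\Delta^{-2.51}$.
\item The gap $\Delta$ is measured from the decoder's threshold at fixed $M$, not from capacity. The theorems do not cover growing $M$. For the precomputed decoder they do not cover $n\Delta^3\to0$ or iterations beyond $T+c_3\log n$. We expect that $2/5$ in Theorem \ref{thm:on} can be replaced by $1/2$, but we do not prove this.
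\end{enumerate}

\section{Proof of Theorems \ref{thm:pre}--\ref{thm:se}}\label{sec:proof}

\subsection{Definitions and notation for the proof}

Fix $c\in(0,1/100]$ with $\Delta^{-1/2}\le n^{1/5-2c}$ for large $n$. We follow $K=\lceil n^{1/5-c}\rceil$ iterations, so that $K^5/n\lesssim n^{-5c}$.

As in Barron and Cho \cite{BC}, we treat the noise as an extra column and orthogonalize the estimates. Let $A'=[A,\,w/\sigma]$ and $\beta'=(\beta,\sigma\sqrt L)$, so that $y=A'\beta'$. We regard $\reals^N$ as a subspace of $\reals^{N+1}$. The last coordinate is discarded from any vector that serves as an argument of $\eta$.

Apply Gram--Schmidt to $m_1,m_2,\dots$ to obtain orthonormal $e_1,e_2,\dots\in\reals^N$, using a fixed rule if there is a linear dependence. Let $V_k$ be the span of $e_1,\dots,e_k$, and let $S_k$ be the span of $V_k$ and $\beta'$. Define
\[
r_k=\beta'-\proj_{V_k}\beta,\qquad t_k=\frac{n}{|r_k|^2},\qquad a_k=\ip{\beta}{e_k},\qquad \mu_0=\sqrt{t_0},\qquad \mu_k=a_k\sqrt{t_kt_{k-1}/n}.
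\]
Then $s_0=t_0\le t_1\le\dots\le\alpha/\sigma^2$. With $t_{-1}=0$ we have $\mu_k^2=t_k-t_{k-1}$. The vectors $b_0,\dots,b_k$ below form an orthonormal basis of $S_k$:
\begin{equation}\label{eq:b}
b_j=\frac{\mu_jr_j}{\sqrt n}-\sqrt{\frac{t_{j-1}}{t_j}}\,e_j,\qquad\text{and}\qquad t_kr_k=\sqrt n\sum_{j\le k}\mu_jb_j .
\end{equation}
Write the part of $A'b_k$ orthogonal to $u_0,\dots,u_{k-1}$ as $\chi_ku_k$, with $\chi_k>0$ and $|u_k|=1$. Step $k$ reveals $A'b_k$ and $A'^*u_k$. The \emph{past} of step $k$ consists of $\beta$ and all earlier steps.

\begin{lem}[Conditional distribution]\label{lem:cond}
Given the past, $b_k$ and $\mu_k$ are determined, $\chi_k$ has the chi distribution with $n-k$ degrees of freedom, and
\[
A'^*u_k=\chi_kb_k+\proj_{S_k}^\perp\xi_k ,
\]
where $\xi_k$ is standard Gaussian in $\reals^{N+1}$. The vector $u_k$ is uniform among unit vectors orthogonal to $u_0,\dots,u_{k-1}$, and $u_k,\chi_k,\proj^\perp_{S_k}\xi_k$ are independent.
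\end{lem}
\begin{IEEEproof}
The past determines $m_k$, and it determines $A'$ on $S_{k-1}$ and $A'^*$ on $u_0,\dots,u_{k-1}$. Since these directions were chosen using only earlier observations, the compression of $A'$ to their orthogonal complements is still a standard Gaussian matrix \cite{Bolt,BM}. Its column in direction $b_k$ is $\chi_ku_k$. The other columns give the component of $A'^*u_k$ in $S_k^\perp$, and the component in $S_{k-1}$ is zero. The part $\proj_{S_k}\xi_k$ is auxiliary. It is chosen in Appendix \ref{app:ideal} and counted as part of step $k$.
\end{IEEEproof}

Put $g_j=(\chi_j-\sqrt n)b_j+\proj^\perp_{S_j}\xi_j$, and define linear maps on $S_K$ by
\[
Ub_j=u_j,\qquad Gb_j=g_j/\sqrt n,\qquad \Xi b_j=\xi_j/\sqrt n .
\]
Then $A'^*U=\sqrt n(\mathsf I+G)$, and hence $A'q=\sqrt n\,U(q+G^*q)$ for $q\in S_K$. Write
\[
z_k=\sqrt n\,Up_k,\qquad q_k=\beta'-m_k,\qquad E_k=p_k-q_k\in S_k .
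\]
Now $\hat t_k=n/|p_k|^2$, $E_0=(\chi_0/\sqrt n-1)\beta'$, and \eqref{eq:amp} becomes the exact recursion
\begin{equation}\label{eq:E}
X_k=\lambda_k(\beta+Gp_k+E_k),\qquad E_{k+1}=\mc S(\lambda_k,p_k,E_k),
\end{equation}
where, with $X=\lambda(\beta+Gp+E)$,
\[
\mc S(\lambda,p,E)=G^*(\beta'-\eta(X))+\frac{\lambda\dv\eta(X)}{n}\,p .
\]

Since $\mu_k$ is determined before $\xi_k$, we can insert independent Brownian bridges to obtain a standard Brownian motion $B$, independent of $\beta$, with $B(t_k)=\sum_{j\le k}\mu_j\xi_j$. Define
\[
W(t)=t\beta+B(t),\qquad \bar m_k=\eta(W(t_k)),\qquad d_k=\dist(\bar m_k,V_{k+1}).
\]
We think of $\bar m_k$ as the estimate of an ideal observer, who sees the products computed by AMP and knows the best weights $\mu_j$ for them.

\begin{lem}[Ideal observer]\label{lem:ideal}
There is a random variable $\Gamma$, with $\sqrt n\,\Gamma$ bounded in probability, such that with high probability, for all $k<K$,
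\begin{gather}
|\proj_{V_{k+1}}(\beta-\bar m_k)|=\tO(\sqrt K),\label{eq:orth}\\
t_{k+1}=F(t_k)+\Gamma+\tO\Big(\sqrt{|t_k-t_*|/n}+K/n\Big)+O(d_k^2/n).\label{eq:trec}
\end{gather}
If $\min_{k<K}|t_k-t_*|\to0$ in probability, then $\sqrt n\,\Gamma\Rightarrow\mc N(0,\mathsf V)$. Also $\mathsf V>0$.
\end{lem}

\begin{lem}[Tracking]\label{lem:track}
Fix $\Gamma_0$, and then a sufficiently small $\bar h>0$. Let $k_0$ be the first $k$ with $t_k>t_*+\bar h$. Outside an event of vanishing probability, $\sqrt n|\Gamma|\le\Gamma_0$ implies that $k_0\lesssim\Delta^{-1/2}$ and, for $1\le k\le k_0$,
\[
|E_k|\le n^{2/5},\qquad t_k-t_{k-1}\asymp D(t_k),\qquad |t_k-x_k|+|\hat t_k-x_k|\lesssim\bar h^{1/2}D(t_k)+o(1).
\]
For the precomputed decoder, Lemma \ref{lem:shift}(a) applies at $k_0$. The implied constants do not depend on $\bar h$.
\end{lem}

Lemma \ref{lem:ideal} is proved in Appendix \ref{app:ideal}, and Lemma \ref{lem:track} in Section \ref{sec:track}. After the bottleneck a crude estimate suffices.

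\begin{lem}\label{lem:crude}
With high probability, for all $k<K$ with $|E_k|\le n^{0.45}$,
\[
|E_{k+1}|\lesssim|E_k|+\tO(\sqrt K),\qquad \hat t_{k+1}=F(\lambda_k,\hat t_k)+O(n^{-0.05}),\qquad \mc E_k=\ser(\hat t_k)+o(1).
\]
\end{lem}
\begin{IEEEproof}
We use Lemma \ref{lem:conc} in Appendix \ref{app:conc}. Since $|q_k|^2\asymp n$, we have $\hat t_k\asymp\lambda_k\asymp1$. The map $\mc S$ is Lipschitz in $E$, so part (e) gives the first claim. Part (b) gives $|q_{k+1}|^2=L(\sigma^2+\psi(\lambda_k,\hat t_k))+O(n^{0.95})$, and hence the second. For the third, apply part (b) to Lipschitz approximations of the error indicator from above and below. Ties have probability zero in the Gaussian model.
\end{IEEEproof}

\subsection{Comments on Lemma \ref{lem:track}}

Splitting an iterate into a Gaussian part and a residual, as in \eqref{eq:E}, follows Li and Wei \cite{LW22}. Comparison with an ideal Gaussian observer was used for a fixed number of iterations in \cite{CMW,MW}. Our difficulty is that the residual $E_k$ does not contract. Three facts take the place of contraction. First, in the basis $(b_j)$ the linearized recursion is almost strictly triangular, so an error created in coordinate $j$ disappears after $j+1$ steps. Second, in a suitable norm, errors grow no faster than the square root of the step size of state evolution. Third, a cancellation makes the errors created in the long-lived coordinates small.

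\subsection{Proof of Theorem \ref{thm:se}}

Work on the event of Lemma \ref{lem:track}. Up to $k_0$ we have $|\hat t_k-x_k|\lesssim\bar h^{1/2}+o(1)$. The number of steps from $k_0$ to $T'$ is bounded in terms of $\bar h$. By Lemma \ref{lem:crude}, during these steps $|E_k|=O(n^{2/5})$, and $\hat t_k$ obeys the recursion for $x_k$ up to $o(1)$.

For the precomputed decoder, Lemma \ref{lem:mis} gives $\partial_tF(s,t)=F'(s)+O(|t-s|)$. By \eqref{eq:D}, up to an additive $o(1)$, step $k$ multiplies the ratio $|\hat t_k-x_k|/D(s_k)$ by at most
\[
\exp O\big(D(s_k)+|x_k-s_k|+|\hat t_k-x_k|\big).
\]
The ratio is $O(\bar h^{1/2})$ at $k_0$. Since $\sum_kD(s_k)\lesssim1$, it remains so as long as Lemma \ref{lem:shift}(a) applies. The number of steps after that is bounded in terms of $\Gamma_0$ alone. For the online decoder the same argument works with $x_k$ in place of $s_k$.

Hence $\max_{k\le T'}|\hat t_k-x_k|\le C(\Gamma_0)\bar h^{1/2}+o(1)$. Let $n\to\infty$, then $\bar h\to0$, then $\Gamma_0\to\infty$. The claim about $\mc E_k$ follows from Lemma \ref{lem:crude}. Finally, Lemma \ref{lem:track} shows that $t_k$ crosses $t_*$ with a step of size $o(1)$, so Lemma \ref{lem:ideal} gives the limit law of $\Gamma$. \hfill$\blacksquare$

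\subsection{Proof of Theorems \ref{thm:pre} and \ref{thm:on}}

In the setting of Theorem \ref{thm:pre}, \eqref{eq:I} shows that $\nu$ equals $\sqrt n\,\Gamma$ times a deterministic factor of order $(n\Delta^3)^{-1/2}$. So $\nu$ is bounded in probability, and for suitable constants
\[
\limsup\Prob(\nu<-\nu_1)\le\mc Q(c_1\sqrt\rho),\qquad \liminf\Prob(\nu\le-\nu_2)\ge\mc Q(c_2\sqrt\rho).
\]
Theorem \ref{thm:se} and Lemma \ref{lem:shift}(b) now give \eqref{eq:up}.

Suppose $\nu\le-\nu_2$. Outside an event of vanishing probability, Lemma \ref{lem:shift}(c) gives $\mc E_k>\epsilon$ for all $k\le T$ and $\hat t_T\le t_*$, and the preceding proof gives $|E_T|\le n^{0.41}$. If $c_3$ is small, Lemma \ref{lem:crude} keeps $|E_k|\le n^{0.45}$ for $c_3\log n$ further steps. During these steps $\hat t_{k+1}\le F(\hat t_k)+O(n^{-0.05})$ by Lemma \ref{lem:mis}. We may assume $\rho<\infty$, so $\Delta\lesssim n^{-1/3}$. As $F$ is increasing, \eqref{eq:D} and induction give $\hat t_{T+j}\le t_*+O(jn^{-0.05})$. Therefore $\mc E_{T+j}\ge\ser(t_*)-o(1)>\epsilon$, which proves \eqref{eq:low}.

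In Theorem \ref{thm:on}, $|\Gamma|=o(\Delta)$ with high probability. So $x_{k+1}-x_k\asymp D(x_k)$ and $T'\lesssim\Delta^{-1/2}$. Since $x_{T'}-t^\circ\gtrsim1$, Theorem \ref{thm:se} gives $\hat T\le T'$ and $\mc E_{\hat T}\le\ser(t^\circ)+o(1)$. If $n\Delta^3\gtrsim1$, then $\nu$ is bounded in probability. At the last index covered by Lemma \ref{lem:shift}(a) we have $x_k-t_*\gtrsim1/(1+|\nu|)$, so $T'\le T+O(1+|\nu|)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:track}}\label{sec:track}

We argue on the events of Lemmas \ref{lem:ideal} and \ref{lem:conc}, with $\sqrt n|\Gamma|\le\Gamma_0$ and $n$ large. Define
\[
h_k=\sqrt{D(t_k)},\qquad v_k=q_k-r_k=\proj_{V_k}(\beta-m_k),
\]
\[
\tau_k=\frac1n\Big(\frac{|v_{k+1}|^2}{h_k^2}+\sum_{j\le k}\frac{d_j^2}{h_j^2}\Big),\qquad \bar\tau_k=n^{-c}+(t_k-t_*)_+^{1/2}.
\]
We measure $E_k$ in the following norm on $S_K$:
\[
\|x\|_{(k)}=\inf\Big\{\big(|H|^2+n|\mathsf c|^2\big)^{1/2}:\ x=H+\sum_{i<k}\mathsf c_iq_i\Big\}.
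\]
We prove by induction that, as long as $t_k\le t_*+\bar h$,
\begin{equation}\label{eq:hyp}
\tau_k\le\bar\tau_k,\qquad \|E_{k+1}\|_{(k+1)}\le n^cK\sqrt{k+2}\;h_{k+1}.
\end{equation}
The second bound holds for $k=-1$ because $|E_0|=\tO(1)$. Suppose that $t_k\le t_*+\bar h$ and that \eqref{eq:hyp} holds for all smaller indices.

\subsection{Step 1: Consequences of the hypothesis}

For $j<k$ we have $d_j^2\le\bar\tau_jnh_j^2$, so \eqref{eq:trec} gives $t_{j+1}=F(t_j)+O(\bar\tau_jh_j^2)$. Since $\bar\tau_j$ is small, \eqref{eq:D} gives
\begin{equation}\label{eq:h}
\mu_{j+1}^2\asymp h_j^2,\qquad h_{j+1}^2=h_j^2F'(t_j)e^{O(\omega_j)},\qquad\text{where }\ \omega_j=h_j^2+h_j\bar\tau_j^{1/2}.
\end{equation}
Comparing sums with integrals against $dt/D(t)$, and using that $\sqrt D$ is Lipschitz, we obtain
\begin{equation}\label{eq:sums}
k\lesssim\Delta^{-1/2},\quad \sum_{j\le k}h_j\lesssim\log n,\quad \sum_{j\le k}\omega_j\lesssim1,\quad t_*-t_j\lesssim\frac1{j+1},\quad \Big|\frac1{h_{j+1}}-\frac1{h_j}\Big|\lesssim1 .
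\end{equation}
Consequently, for $i\le j\le k$,
\begin{equation}\label{eq:geo}
1\lesssim(i+1)h_i\lesssim Kh_j,\qquad t_j-t_{i-1}\lesssim h_j+\frac1{i+1}\lesssim h_j+h_i .
\end{equation}
We have $|q_i|^2\asymp n$ and $|\proj_{V_j}q_i|^2=|v_i|^2+n/t_i-n/t_j\lesssim n(h_i+h_j)$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Esize}
|E_j|\lesssim n^cK(j+1)h_j,\qquad |\proj_{V_j}E_j|\lesssim n^cK^{3/2}h_j(\log n+Kh_j)^{1/2}.
\end{equation}
Also $|\bar m_j-\bar m_{j-1}|=\tO(\sqrt n\,h_j)$. With \eqref{eq:orth} and the bound on $d_{j-1}$, this yields
\begin{equation}\label{eq:near}
|\bar m_j-\proj_{V_j}\beta|=\tO(\sqrt n\,h_j).
\end{equation}

Let $\iota_j=|x_j-s_j|$ for the precomputed decoder and $\iota_j=0$ for the online one. We claim that for $j\le k$,
\begin{equation}\label{eq:tx}
|t_j-x_j|\lesssim\bar\tau_jh_j^2,\qquad \sum_{i\le j}\iota_i\lesssim1,\qquad \sum_{i\le j}\iota_i^2/h_i^2\le\bar\tau_j^{3/2},
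\end{equation}
and that in the precomputed case Lemma \ref{lem:shift}(a) applies at $j$. Assume this below $j$. By \eqref{eq:trec} and Lemma \ref{lem:mis}, for $i<j$,
\[
t_{i+1}-x_{i+1}=\big(F'(t_i)+O(h_i^2)\big)(t_i-x_i)+O(\iota_i^2+d_i^2/n)+\tO\big(\sqrt{h_i/n}+K/n\big).
\]
Divide by $h_{i+1}^2$ and use \eqref{eq:h}. The multipliers have bounded products, so
\[
|t_j-x_j|/h_j^2\lesssim\bar\tau_j^{3/2}+\tau_{j-1}+\tO(K^{5/2}/\sqrt n)\lesssim\bar\tau_j .
\]
In the precomputed case, the first bound of Lemma \ref{lem:shift}(a) at $j-1$ gives $s_j\le t_*+O(\bar h)$. So that lemma applies at $j$ if $\bar h$ is small. It gives $D(s_j)\asymp h_j^2$ and $(s_j-t_*)_+\lesssim\sqrt\Delta+(t_j-t_*)_+$. Since $\nu^2\sqrt\Delta\lesssim\Gamma_0^2n^{-1/6}$, the last sum in \eqref{eq:tx} is at most $C(\Gamma_0)\bar\tau_j^2\le\bar\tau_j^{3/2}$. This proves the claim.

Finally, write $E_j=\gamma_jr_j+\proj_{V_j}E_j$. Then $|p_j|^2=(1+\gamma_j)^2n/t_j+|v_j+\proj_{V_j}E_j|^2$, so for both decoders
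\begin{equation}\label{eq:theta}
|\hat t_j-t_j|\lesssim\frac{|E_j|}{\sqrt n}+\bar\tau_jh_j^2,\qquad
\theta_j:=|\gamma_j|+|\lambda_j-t_j|+|\hat t_j-t_j|\lesssim\frac{|E_j|}{\sqrt n}+\bar\tau_jh_j^2+\iota_j .
\end{equation}
By \eqref{eq:Esize} and \eqref{eq:tx},
\begin{equation}\label{eq:thetasum}
\sum_{j\le k}\theta_j\lesssim1,\qquad \sum_{j\le k}\theta_j^2/h_j^2\lesssim n^{2c}K^5/n+\bar\tau_k^{3/2}\lesssim\bar\tau_k^{3/2}.
\end{equation}

\subsection{Step 2: Showing $\tau_k\le\bar\tau_k$}

Let $X^\circ=t_k(\beta+Gr_k)$. By \eqref{eq:b} and Lemma \ref{lem:conc}(a), $|X^\circ-W(t_k)|=\tO(\sqrt K)$. Put
\[
\varphi=(\lambda_k-t_k)\beta+\big(\lambda_k(1+\gamma_k)-t_k\big)Gr_k+\lambda_k\gamma_k\big(\beta-\eta(X^\circ)\big).
\]
This is a section-wise function of $(\beta,Gr_k)$, with $|\varphi|\lesssim\theta_k\sqrt n$ and $|\varphi|_4\lesssim\theta_kn^{1/4}$. Substituting $p_k=(1+\gamma_k)r_k+v_k+\proj_{V_k}E_k$ in \eqref{eq:E} and using \eqref{eq:near} gives
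\[
|X_k-X^\circ-t_kGv_k-\varphi|\lesssim|\proj_{V_k}E_k|+\theta_k|v_k|+\tO(h_k|E_k|).
\]
By Taylor's theorem and Lemma \ref{lem:conc}(a),
\[
\big|\eta(X^\circ+t_kGv_k+\varphi)-\eta(X^\circ)-\eta'(X^\circ)(t_kGv_k+\varphi)\big|\lesssim|Gv_k|_4^2+|\varphi|_4^2\lesssim\omega_k|v_k|+\theta_k^2\sqrt n .
\]
Since $v_k\perp r_k$, the Gaussian counterparts of $Gv_k$ and $Gr_k$ in Lemma \ref{lem:conc}(b) are independent. So the cross term in the next expression has Gaussian value zero. Also $t^2\kappa(t)/\alpha=F'(t)\,t^2/F(t)^2\le F'(t)$. Hence
\[
|\eta'(X^\circ)(t_kGv_k+\varphi)|^2\le\big(F'(t_k)+\tO(\sqrt{K/n})\big)|v_k|^2+O(n\theta_k^2).
\]
Because $m_{k+1}\in V_{k+1}$, \eqref{eq:orth} and Pythagoras' theorem give
\[
(|v_{k+1}|^2+d_k^2)^{1/2}\le|m_{k+1}-\eta(X^\circ)|+\tO(\sqrt K).
\]
Combine these four displays, divide by $h_k$, and use $F'(t_k)h_{k-1}^2/h_k^2=e^{O(\omega_k)}$. With $\tau_{-1}=0$ we obtain
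\[
\sqrt{\tau_k}\le\Big(e^{O(\omega_k+\theta_k+1/K)}\tau_{k-1}+O(\theta_k^2/h_k^2)\Big)^{1/2}+O\Big(\frac{\theta_k^2}{h_k}\Big)+\tO\Big(\frac{|\proj_{V_k}E_k|+h_k|E_k|+\sqrt K}{\sqrt n\,h_k}\Big).
\]
The same inequality holds at every earlier index, and the exponential factors have a bounded product. By \eqref{eq:sums}, \eqref{eq:Esize} and Cauchy--Schwarz, the last terms sum to $\tO(n^cK^{5/2}/\sqrt n)$. Iterating and using \eqref{eq:thetasum}, we get
\[
\tau_k\lesssim\bar\tau_k^{3/2}+\tO(n^{-3c}).
\]
This is at most $\bar\tau_k$ for small $\bar h$. In particular, \eqref{eq:h}--\eqref{eq:geo} now extend to index $k+1$.

\subsection{Step 3: The error created at step $k$}

Let $f_k=\mc S(\lambda_k,p_k,0)$, and let $\proj_{\ge J}$ project onto the span of $b_J,\dots,b_K$. We show that
\begin{equation}\label{eq:source}
|\proj_{\ge J}f_k|=\tO\big(Kh_k/\sqrt{J+1}\big),\qquad 0\le J\le K .
\end{equation}
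We have $|p_k-r_k|+\sqrt n|\lambda_k-t_k|\lesssim\sqrt n\,h_k$. By Lemma \ref{lem:conc}(e), $f_k$ is within $\tO(\sqrt Kh_k)$ of $f^\circ=\mc S(t_k,r_k,0)$, so it suffices to bound $f^\circ$.

For $j>k$, the vector $g_j$ is orthogonal to $S_{j-1}$ and $X^\circ$ belongs to its past. So \eqref{eq:near} and Lemma \ref{lem:conc}(d) give $\ip{b_j}{f^\circ}=\tO(h_k)$. These coordinates contribute $\tO(\sqrt Kh_k)$.

For $j\le k$, put $\mathsf C_j=\eta'(W(t_{j-1}))$ and $\zeta_j=\sum_{i\le j}\mu_i(g_i-\xi_i)\in S_j$, so that $X^\circ=W(t_k)+\zeta_k$. Set $\bar m_{-1}=\eta(0)$ and $d_{-1}=\sqrt n$. By Lemma \ref{lem:conc}(d), the coordinate of $\zeta_j$ along $b_l$ is $\tO(\sqrt{t_j-t_{l-1}})$. Hence, by \eqref{eq:geo},
\begin{equation}\label{eq:zeta}
|\zeta_j|^2=\tO(Kh_j).
\end{equation}
We split $\sqrt n\ip{b_j}{f^\circ}=\ip{g_j}{\beta'-\eta(X^\circ)}+\mu_j\dv\eta(X^\circ)$ as $T_1-T_2-T_3-T_4+T_5$. Below, $K\le\sqrt n\,h_k$ is used to absorb terms of size $\tO(K)$.
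\begin{itemize}
\item $T_1=\ip{g_j}{\beta'-\bar m_{j-1}}=\tO(\sqrt n\,h_j)$, by the argument just used for $j>k$.
\item $T_2=\ip{g_j-\xi_j}{x}$, where $x=\eta(X^\circ)-\bar m_{j-1}$. The vector $g_j-\xi_j\in S_j$ has a component $\tO(\sqrt K)$ in $V_j$ and a component $\tO(1)$ along $r_j$. By \eqref{eq:orth}, $|\proj_{V_j}x|=\tO(\sqrt K)$. By Lemma \ref{lem:conc}(c), $|\ip{\beta}{x}|\lesssim n(t_k-t_{j-1})+\tO(\sqrt{nK})$. Hence $T_2=\tO(\sqrt n(h_j+h_k))$.
\item $T_3=\ip{\xi_j}{\eta(X^\circ)-\bar m_k}=\ip{\mathsf C_{k+1}\xi_j}{\zeta_k}+\tO(K)$, by Taylor's theorem.
\item $T_4=\ip{\xi_j}{\bar m_k-\bar m_{j-1}}-\mu_j\dv\eta(W(t_k))=\ip{\mathsf C_j\xi_j}{B(t_k)-B(t_j)}+\tO(\sqrt n(h_j+h_k))$, by Lemma \ref{lem:conc}(c).
\item $T_5=\mu_j\big(\dv\eta(X^\circ)-\dv\eta(W(t_k))\big)=O(\sqrt n\,|\mu_j|\,|\zeta_k|)$.
\end{itemize}
The main terms of $T_3$ and $T_4$ combine, because $B(t_k)-B(t_j)+\zeta_k=\zeta_j+\sum_{j<i\le k}\mu_ig_i$. Moreover $\ip{\mathsf C_j\xi_j}{\zeta_j}=\tO(K)$, since $|\proj_{S_j}\mathsf C_j\xi_j|=\tO(\sqrt K)$. Thus
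\begin{equation}\label{eq:coord}
\ip{b_j}{f^\circ}=-\frac1{\sqrt n}\sum_{j<i\le k}\mu_i\ip{\mathsf C_j\xi_j}{g_i}-\frac{\ip{(\mathsf C_{k+1}-\mathsf C_j)\xi_j}{\zeta_k}}{\sqrt n}+\tO\big(h_j+h_k+|\mu_j||\zeta_k|\big).
\end{equation}
We sum the squares of the three terms over $J\le j\le k$. Write $\delta=t_k-t_{J-1}$, and note that $\sum_{j=J}^kh_j^2\asymp\delta$.

The first term is small because $\mathsf C_j\xi_j$ nearly lies in $V_{j+1}$. Indeed, $\bar m_j-\bar m_{j-1}$ is within $\tO(\sqrt n\,h_j^2)$ of $\mu_j\mathsf C_j\xi_j$, so
\[
\dist(\mathsf C_j\xi_j,S_{j+1})=\tO\big(\sqrt n\,h_j+(d_j+d_{j-1})/h_j\big).
\]
For $i>j$, the vector $g_i$ is orthogonal to $S_{j+1}$, except for the component $\tO(1)$ of $g_{j+1}$ along $b_{j+1}$. Apply Lemma \ref{lem:conc}(d) to the Gaussian parts of the $g_i$, and Cauchy--Schwarz to their components along the $b_i$. The first term is then $\tO\big(h_j+\sqrt{\delta/n}\,\dist(\mathsf C_j\xi_j,S_{j+1})\big)$. Since $\tau_k\le1$, its squares sum to $\tO(\delta)$.

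For the second term, write $\mathsf C_{k+1}-\mathsf C_j=(\mathsf C_{k+1}-\mathsf C_J)-(\mathsf C_j-\mathsf C_J)$. Both matrices have norm $\tO(\sqrt\delta)$. The first contributes $\tO(\delta|\zeta_k|^2)$ because $\|\Xi\|\lesssim1$. By Lemma \ref{lem:conc}(d), the Gram matrix of the vectors $(\mathsf C_j-\mathsf C_J)\xi_j/\sqrt n$ has diagonal entries $\tO(\delta)$ and off-diagonal entries $\tO(\delta/\sqrt n)$. Its norm is therefore $\tO(\delta)$, and the second matrix also contributes $\tO(\delta|\zeta_k|^2)$.

The squares of the third term sum to $\tO(\delta+Kh_k^2+\delta|\zeta_k|^2)$. By \eqref{eq:geo}, $\delta\lesssim Kh_k/(J+1)$ and $Kh_k\gtrsim1$. Together with \eqref{eq:zeta}, this proves \eqref{eq:source}.

\subsection{Step 4: Propagation of errors}

For $l\le k$, let $\check X_l=\lambda_l(\beta+\Xi p_l)$ and define
\[
\mc L_lx=-\lambda_l\,\Xi^*\eta'(\check X_l)x+\frac{\lambda_l^2}{n}\ip{\nabla\dv\eta(\check X_l)}{x}\,p_l .
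\]
Let $\varkappa_l$ stand for any quantity of order
\[
\tO\Big(\sqrt{K/n}\,\big(\sqrt K+\max_{i\le l}|E_i|\big)\Big)=\tO(n^{-3c/2}h_l),
\]
where we used \eqref{eq:geo} and \eqref{eq:Esize}. Then $\sum_l\varkappa_l=\tO(n^{-3c/2})$.

\emph{(i) Linearization.} We have
\begin{equation}\label{eq:lin}
|E_{l+1}-f_l-\mc L_lE_l|\le\varkappa_l\|E_l\|_{(l)} .
\end{equation}
To see this, integrate the derivative of $\mc S$ along the segment from $0$ to $E_l$. That derivative is $\mc L_l$ with $\Xi$ replaced by $G$, and with $\check X_l$ moved by $\tO(\sqrt K+|E_l|)$. Replacing $\Xi^*$, and moving the argument in the rank-one term, are covered by $|E_l|\lesssim\sqrt K\|E_l\|_{(l)}$. For the change in $\eta'$, write $E_l=H+\sum_i\mathsf c_iq_i$. The first $N$ entries of the sum are $O(|\mathsf c|_1)=O(\sqrt{K/n}\,\|E_l\|_{(l)})$. For $H$, use $|\Xi^*x|\le\tO(\sqrt{K/n})|x|_1$ and Cauchy--Schwarz.

\emph{(ii) Triangularity.} For every $J$,
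\begin{equation}\label{eq:tri}
\|\proj_{\ge J}\,\mc L_l\,\proj_{S_J}\|=\tO(\sqrt{K/n}),
\end{equation}
by Lemma \ref{lem:conc}(f). By dyadic subdivision, the part of the matrix $\ip{b_j}{\mc L_lb_i}$ with $j\ge i$ is a sum of $O(\log K)$ matrices. Each consists of blocks covered by \eqref{eq:tri}, with disjoint rows and columns. Deleting this part gives an operator $\tilde{\mc L}_l$ with $\|\tilde{\mc L}_l-\mc L_l\|=\tO(\sqrt{K/n})$ and $\tilde{\mc L}_lS_i\subset S_{i-1}$, where $S_{-1}=\{0\}$. Inequality \eqref{eq:lin} also holds for $\tilde{\mc L}_l$. A product of $s$ such operators acts on $x$ only through $\proj_{\ge s}x$.

\emph{(iii) Growth.} We claim that for $j\le l\le k+1$,
\begin{equation}\label{eq:prop}
\|\tilde{\mc L}_{l-1}\cdots\tilde{\mc L}_jx\|_{(l)}\lesssim(h_l/h_j)\,\|x\|_{(j)} .
\end{equation}
Let $\varsigma_{l,i}$ be the Gaussian value, in the sense of Lemma \ref{lem:conc}(b), of $\lambda_l\lambda_i\tr[\eta'(\check X_l)\eta'(\check X_i)]/n$. Put $\varsigma_l=\varsigma_{l,l}+1/K$. Then $|\varsigma_{l,i}|\le\sqrt{\varsigma_l\varsigma_i}$ and $1\lesssim\varsigma_l\le F'(t_l)+O(\theta_l+1/K)$. By \eqref{eq:h} and \eqref{eq:thetasum},
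\begin{equation}\label{eq:prod}
\prod_{j\le i<l}\sqrt{\varsigma_i}\lesssim h_l/h_j .
\end{equation}

We first compute $\mc L_lq_i$ for $i<l$. The vector $m_i$ is within $\tO(\sqrt K+|E_{i-1}|)$ of $\eta(\check X_{i-1})$. Make this replacement, test against a vector in $S_K$, and use Lemma \ref{lem:conc}(b) and Gaussian integration by parts. The term in which the derivative falls on $\eta'(\check X_l)$ cancels the rank-one term of $\mc L_l$. The other term is $\varsigma_{l,i-1}p_{i-1}$. Hence
\begin{equation}\label{eq:shiftq}
|\mc L_lq_i-\varsigma_{l,i-1}q_{i-1}|=\tO(\sqrt K+|E_{i-1}|),\qquad |\mc L_lq_0|=\tO(\sqrt K).
\end{equation}

Next, for any $H\in S_K$, write $\mc L_lH=H'+\mathsf c'p_l$ with $H'\perp p_l$. For $v\perp p_l$ and real $s$,
\[
\ip{v+sp_l/|p_l|}{\mc L_lH}=-\ip{\lambda_l\eta'(\check X_l)\Xi v+s\phi}{H},
\]
where $\phi$ is a section-wise function of $(\beta,\Xi p_l)$ with $|\phi|\lesssim1$. By Lemma \ref{lem:conc}(b), the vector paired with $H$ has squared norm at most $\varsigma_l|v|^2+O(s^2)$, since the cross term has Gaussian value zero. Take $v=H'$ and take $s$ to be a small constant times $\mathsf c'|p_l|$. This gives, for a constant $c_4>0$,
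\begin{equation}\label{eq:bessel}
|H'|^2+c_4n\,\mathsf c'^2\le\varsigma_l|H|^2 .
\end{equation}

Define a linear map on pairs $(H,\mathsf c)$ as follows. Replace $H$ by $H'$, move each $\mathsf c_i$ to position $i-1$ with the factor $\varsigma_{l,i-1}$, discard $\mathsf c_0$, and put $\mathsf c'$ in position $l$. Give pairs the norm $(|H|^2+c_4n|\mathsf c|^2)^{1/2}$. By \eqref{eq:shiftq} and $p_l=q_l+E_l$, the operator $\tilde{\mc L}_l$ is induced by this map plus a linear perturbation of norm $\varkappa_l$.

Consider a product of the unperturbed maps, each divided by $\sqrt{\varsigma_l}$. Two coefficients never share a position. By \eqref{eq:bessel}, the final $H$ and all the newly created coefficients, taken at their time of creation, together have norm at most the initial $|H|$. A coefficient that moves from position $i$ to $i-s$ gains a factor $O(h_i/h_{i-s})$, by \eqref{eq:prod}. This factor is bounded. If $t_i\le t_*$, then $h_i\lesssim h_{i-s}$ directly. If $t_i>t_*$, then $s\le k+1-i\lesssim1/h_i$ by integration of $dt/D(t)$, and \eqref{eq:sums} gives $1/h_{i-s}\lesssim1/h_i$.

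So the unperturbed product from $j$ to $l$ has norm $O(h_l/h_j)$. Since $\sum_l\varkappa_l=o(1)$, the discrete Gr\"onwall inequality gives the same bound for the perturbed product. This proves \eqref{eq:prop}.

\emph{(iv) Conclusion.} Iterate \eqref{eq:lin}. The vector $E_0\in S_0$ is annihilated, and $f_l$ contributes to $E_{k+1}$ only through $\proj_{\ge k-l}f_l$. By \eqref{eq:prop}, \eqref{eq:source} and the hypothesis,
\[
\frac{\|E_{k+1}\|_{(k+1)}}{h_{k+1}}\lesssim\sum_{l\le k}\frac{|\proj_{\ge k-l}f_l|+\varkappa_l\|E_l\|_{(l)}}{h_l}
=\tO\Big(\sum_{l\le k}\frac{K}{\sqrt{k-l+1}}+K\sqrt{k+1}\Big)=\tO\big(K\sqrt{k+1}\big).
\]
This completes the induction. Step 1 therefore applies up to $k_0$, and Lemma \ref{lem:track} follows from \eqref{eq:h}, \eqref{eq:sums}, \eqref{eq:Esize}, \eqref{eq:tx} and \eqref{eq:theta}. \hfill$\blacksquare$

\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

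\section{Proof of Lemmas \ref{lem:mis} and \ref{lem:shift}}\label{app:se}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mis}]
Let $Y=\beta+Z/\sqrt t$. Since $\eta(tY)$ is the posterior mean,
\[
\psi(\lambda,t)-\Psi(t)=L^{-1}\Ex|\eta(\lambda Y)-\eta(tY)|^2 .
\]
After division by $(\lambda-t)^2$, the contribution of each section is continuous and positive, including on the diagonal. This gives the first claim.

For the second, consider one section with true position $J$, and write its estimate as $\sqrt{LP_\ell}\,\pi$. Let $\Pi_r=\sum_i\pi_i^r$. The squared error is proportional to $1-2\pi_J+\Pi_2$. At fixed $\lambda$, the derivative of its mean in the noise variance is a positive multiple of the mean of its Laplacian with respect to the softmax inputs. That Laplacian is
\[
4\pi_J(\pi_J-\Pi_2)+2\Pi_2+6\Pi_2^2-8\Pi_3 .
\]
The posterior of $J$ is proportional to $\pi_i^r$ with $r=t/\lambda\ge1$. So $\pi_J(\pi_J-\Pi_2)$ has conditional mean
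\[
\frac{\Pi_{r+1}}{\Pi_r}\Big(\frac{\Pi_{r+2}}{\Pi_{r+1}}-\Pi_2\Big)\ge\Pi_3-\Pi_2^2 ,
\]
because $\Pi_{r+1}/\Pi_r$ is nondecreasing in $r$. The conditional mean of the Laplacian is therefore at least $2(\Pi_2-2\Pi_3+\Pi_2^2)=2\sum_i|\nabla\pi_i|^2\ge0$. Thus $\psi(\lambda,t)$ is nonincreasing in $t$ for $t\ge\lambda$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:shift}]
(a) While $|x_k-s_k|$ is small, Lemma \ref{lem:mis} and \eqref{eq:D} give, for both recursions,
\[
\frac{x_{k+1}-s_{k+1}}{D(s_{k+1})}=\frac{x_k-s_k}{D(s_k)}\,e^{O(D(s_k)+|x_k-s_k|)}+\frac{\Gamma}{D(s_{k+1})}.
\]
So as long as $\sum_{j<k}|x_j-s_j|\le\epsilon_0$, the difference $x_k-s_k$ has the sign of $\Gamma$, and
\begin{equation}\label{eq:lag}
|x_k-s_k|\asymp|\Gamma|I_kD(s_k).
\end{equation}
By \eqref{eq:I}, both $|\Gamma|\sum_{j\le k}I_jD(s_j)$ and $|\Gamma|I_k\sqrt{D(s_k)}$ are $O\big(|\nu|(\sqrt\Delta+(s_k-t_*)_+)\big)=O(c_0)+o(1)$. For small $c_0$, this closes the induction and gives the first two bounds. The third follows because $|\Gamma|I_j\le|\nu|$.

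(b) If $|\nu|\le\nu_1$ and $\nu_1$ is small, part (a) applies at $T$. If $\nu\ge0$, Lemma \ref{lem:mis} gives $x_k\ge s_k$ by induction.

(c) Since $\Gamma<0$, Lemma \ref{lem:mis} gives $x_k\le s_k$. In this proof write $y_k=s_k-t_*$ and $\varpi_k=(s_k-x_k)/y_k$. Let $k_1$ be the last index covered by (a). For large $\nu_2$ we have $y_{k_1}\asymp1/|\nu|$ and $I_{k_1}\ge I_T/2$. So \eqref{eq:lag} gives $\varpi_{k_1}\gtrsim1$.

Suppose that $k\ge k_1$, $x_k\ge t_*$ and $y_k\le\epsilon_0$. Then, for a constant $c_5>0$,
\begin{align*}
s_{k+1}-x_{k+1}&\ge(s_k-x_k)\big(1+\mathsf by_k+\mathsf b(x_k-t_*)+c_5(s_k-x_k)-O(y_k^2)-o(1)\big),\\
y_{k+1}&=y_k\big(1+\mathsf by_k+O(y_k^2)+o(1)\big).
\end{align*}
Since $(x_k-t_*)+(s_k-x_k)=y_k$, it follows that $\log(\varpi_{k+1}/\varpi_k)\gtrsim y_k\gtrsim\log(y_{k+1}/y_k)$. Hence $\varpi_k$ exceeds one, that is $x_k<t_*$, while $y_k$ is still $O(1/|\nu|)$. For large $\nu_2$ this happens with $y_k\le\epsilon_0$ and $k<T$.

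Only $O(|\nu|)$ steps remain, and $x_{k+1}\le F(x_k)$, so $x_k\le t_*+o(1)$ from then on. Finally $s_{T-1}-t_*\gtrsim1$, so Lemma \ref{lem:mis} gives $t_*-x_T\gtrsim1$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:ideal}}\label{app:ideal}

\emph{The auxiliary noise.} Let $\tilde\chi_k\sim\mc N(0,1/2)$ be the quantile transform of $\chi_k$. A standardized sum of $d$ i.i.d.\ variables with finite third moment is within $O(d^{-1/2})$ of the normal law in the $L^1$ Wasserstein distance \cite{Esseen}. Applied to $\chi_k^2$, this gives $\Ex|\chi_k-\sqrt n-\tilde\chi_k|\lesssim K/\sqrt n$.

Take $\proj_{V_k}\xi_k$ to be fresh standard Gaussian noise on $V_k$. Let $\mc R$ consist of $\beta$, $A'$ and these vectors. Let the $Z_k'$ be independent $\mc N(0,1)$ variables, independent of $\mc R$, and set
\[
\frac{\ip{\xi_k}{r_k}}{|r_k|}=\frac{\mu_k\tilde\chi_k+\sqrt{(t_k+t_{k-1})/2}\;Z_k'}{\sqrt{t_k}} .
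\]
This variable has variance one, so $\xi_k$ is standard Gaussian given the past, as Lemma \ref{lem:cond} requires.

From now on we keep only the first $N$ coordinates. Let $o_k=\proj^\perp_{V_k}A^*u_k+\proj_{V_k}\xi_k$. Lemma \ref{lem:cond} and \eqref{eq:b} give
\[
o_k=\mu_k'r_k+\xi_k,\qquad \sqrt n(\mu_k'-\mu_k)=\mu_k(\chi_k-\sqrt n-\tilde\chi_k)-\sqrt{(t_k+t_{k-1})/2}\;Z_k' .
\]
Put $\Theta_k=\sum_{j\le k}\mu_j(\mu_j'-\mu_j)$ and $\Theta_{-1}=0$. We have $\mu_j^2(t_j+t_{j-1})=t_j^2-t_{j-1}^2$, and $\mu_j$ is determined before $\chi_j$. By Markov's inequality, with high probability
\begin{equation}\label{eq:Theta}
\Theta_k=-B'(t_k^2/2)/\sqrt n+\tO(K/n)=\tO(n^{-1/2})\quad\text{for all }k,
\end{equation}
where $B'$ is a scalar Brownian motion independent of $\mc R$. The following vector is a function of $\mc R$:
\begin{equation}\label{eq:Y}
Y_k:=\sum_{j\le k}\mu_j(o_j+\mu_j\proj_{V_j}\beta)=W(t_k)+\Theta_k\beta-\sum_{i=1}^k a_i(\Theta_k-\Theta_{i-1})e_i .
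\end{equation}
The last two terms have norm $\tO(1)$.

\emph{A change of measure.} Let $l_0=\chi_0$ and $l_k=\chi_k\sqrt{t_{k-1}/t_k}$. Let $\tilde a_k$ be $a_k$ rounded to the grid $n^{-10}\mathbb Z$. The \emph{record} of step $k$ is $(\tilde a_k,l_k,u_k,o_k)$. The records up to step $k$ determine $m_{k+1}$, because
\[
y=l_0|\beta'|u_0,\qquad Ae_k=\sum_{j<k}\ip{o_j}{e_k}u_j-l_ku_k,\qquad A^*u_k=\proj^\perp_{V_k}o_k-l_ke_k\quad(e_0:=0).
\]
Define $\tilde\mu_k$ and $\tilde Y_k$ from the $\tilde a_j$ as $\mu_k$ and $Y_k$ are defined from the $a_j$, capping $\sum_j\tilde a_j^2$ at $LP$. With high probability $|\tilde Y_k-Y_k|\le n^{-5}$.

Let $\mathbb Q$ be the following law of $\beta$ and the records. The message and the $u_k$ are drawn as before. The variable $\tilde a_k$ is uniform on the grid in $[-n,n]$, the variable $l_k$ is uniform on $[0,n]$, and
\[
o_k\sim\mc N\Big(\tilde\mu_k\Big(\beta-\sum_{i\le k}\tilde a_ie_i\Big),\ \mathsf I\Big).
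\]
Under $\mathbb Q$, the posterior of $\beta$ given the records up to step $k$ is proportional to $e^{\ip{\tilde Y_k}{\beta}}$. So the sections of $\beta-\eta(\tilde Y_k)$ are conditionally independent, centered and bounded. The subspace
\[
\mc W_k=V_{k+1}+\mathrm{span}\,\eta(\tilde Y_k)+\eta'(\tilde Y_k)V_k
\]
is determined by those records and has dimension at most $3K$. By Hoeffding's inequality and a net of its unit sphere, for each $C$ there is $C'$ with
\[
\mathbb Q\big(|\proj_{\mc W_k}(\beta-\eta(\tilde Y_k))|^2>C'K\log n\big)\le n^{-CK}.
\]

Under the true law, $l_k$ has a bounded conditional density. Given $l_k$, the vector $o_k$ is Gaussian, with mean parallel to $r_k$ and covariance $\mathsf I-t_kr_kr_k^*/n$. The least eigenvalue of this matrix on $\reals^N$ is $t_k\sigma^2/\alpha\gtrsim1$. With high probability, the component of $o_k-\mu_kr_k$ along $r_k$ is $O(\sqrt{\log n})$ for every $k$. Each step then contributes a factor $n^{O(1)}$ to the likelihood ratio of the true law to $\mathbb Q$. Choosing $C$ large, we conclude that with high probability
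\begin{equation}\label{eq:W}
|\proj_{\mc W_k}(\beta-\eta(\tilde Y_k))|=\tO(\sqrt K)\quad\text{for all }k<K .
\end{equation}
With \eqref{eq:Y}, this proves \eqref{eq:orth}.

\emph{The recursion.} Let $\mc F(x)=|\beta-\eta(x)|^2$. For $v\in V_{k+1}$, expand $|\beta-v|^2$ around $\eta(\tilde Y_k)$ and bound the cross term by \eqref{eq:W}. Minimizing over $v$ gives
\[
\dist(\beta,V_{k+1})^2=\mc F(Y_k)+\tO(K)+O(d_k^2).
\]
The gradient $\nabla\mc F=-2\eta'(\beta-\eta)$ is Lipschitz, and \eqref{eq:W} gives $|\proj_{V_k}\nabla\mc F(Y_k)|=\tO(\sqrt K)$. Since $\eta'(W(t))$ is the posterior covariance, $\Ex\ip{\nabla\mc F(W(t))}{\beta}=-2L\kappa(t)$. Hence \eqref{eq:Y} and Lemma \ref{lem:conc}(c) give
\[
\mc F(Y_k)=\mc F(W(t_k))-2L\kappa(t_k)\Theta_k+\tO(\sqrt K).
\]
By \eqref{eq:Theta},
\begin{equation}\label{eq:M}
\mc F(Y_k)=L\Psi(t_k)+\mc M(t_k)+\tO(K),\qquad
\mc M(t):=\mc F(W(t))-L\Psi(t)+\frac{2L\kappa(t)}{\sqrt n}B'(t^2/2).
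\end{equation}
Thus $n/t_{k+1}=n/F(t_k)+\mc M(t_k)+\tO(K)+O(d_k^2)$. We have $\Ex\mc M(t_*)^2\lesssim n$. By Lemma \ref{lem:conc}(c) and the Brownian modulus of continuity, $|\mc M(t)-\mc M(t_*)|=\tO(\sqrt{n|t-t_*|}+1)$. Taking reciprocals gives \eqref{eq:trec}, with $\Gamma=-F(t_*)^2\mc M(t_*)/n$.

\emph{The law of $\Gamma$.} Apply \eqref{eq:M} at the index that minimizes $|t_k-t_*|$. Up to a term that vanishes in probability, $\mc M(t_*)/\sqrt L$ is then a function of $\mc R$, and so independent of $B'$. By the central limit theorem over sections, $(\mc F(W(t_*))-L\Psi(t_*))/\sqrt L\Rightarrow\mc N(0,\mathsf v)$. The condition $\Phi'(t_*)=0$ means that $\kappa_*t_*^2=\Phi(t_*)=\lim\alpha$. So the $B'$ term in $\mc M(t_*)/\sqrt L$ has limiting variance $2\kappa_*$. Dividing characteristic functions gives $\mc M(t_*)/\sqrt L\Rightarrow\mc N(0,\mathsf v-2\kappa_*)$, and hence $\sqrt n\,\Gamma\Rightarrow\mc N(0,\mathsf V)$.

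To see that $\mathsf V>0$, let $\mc I=\int_0^{t_*}s\ip{\beta-\eta(W(s))}{dB(s)}$. The vector $W(t_*)$ is sufficient for $\beta$ given the path up to $t_*$. So Gaussian integration by parts gives
\[
\Ex[\mc F(W(t_*))\,\mc I]=\int_0^{t_*}s\,\Ex\ip{\nabla\mc F(W(t_*))}{\beta-\eta(W(s))}\,ds=-L\kappa(t_*)t_*^2 .
\]
Also $\Ex\mc I^2/L\to\int_0^{t_*}s(\Phi(s)-\sigma^2s)\,ds<\kappa_*t_*^4/2$. The Cauchy--Schwarz inequality now gives $\mathsf v>2\kappa_*$. \hfill$\blacksquare$

\section{Concentration lemmas}\label{app:conc}

Below, a subscript $\ell$ denotes a section. Times and the parameters $\lambda,\lambda'$ range over bounded intervals. The vectors $p,p'\in S_K$ have norm $O(\sqrt n)$, and $\phi$ belongs to a fixed finite list of functions.

\begin{lem}\label{lem:conc}
With high probability the following hold, uniformly in all these parameters.

(a) $|\chi_j-\sqrt n|+|\xi_j|_\infty=\tO(1)$, $\|\Xi\|\lesssim1$ and $\|G-\Xi\|=\tO(\sqrt{K/n})$. For $v\in S_K$ we have $|\Xi v|_\infty\le\tO(\sqrt{K/n})|v|$ and $|\Xi v|_4+|Gv|_4\lesssim n^{-1/4}|v|$.

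(b) Let $\phi$ be bounded and Lipschitz, and let $v,v'\in S_K$ have norm $O(\sqrt n)$. Let $\Upsilon_\ell$ be $1$, a given entry of $(\Xi v)_\ell$, or the product of given entries of $(\Xi v)_\ell$ and $(\Xi v')_\ell$. Then
\[
\sum_\ell\phi\big(\beta_\ell,(\Xi p)_\ell,(\Xi p')_\ell,\lambda,\lambda'\big)\Upsilon_\ell
\]
is within $\tO(\sqrt{nK})$ of its \emph{Gaussian value}. This is its mean over the $\xi_j$, with $\beta$, $\lambda$, $\lambda'$ and all coordinates in the basis $(b_j)$ treated as constants. Replacing $\Xi$ by $G$ changes the sum by $\tO(\sqrt{nK})$.

(c) For Lipschitz $\phi$, the process $\sum_\ell\phi(\beta_\ell,W_\ell(t))$, centered given $\beta$, has increments $\tO(\sqrt{n|t-t'|}+1)$. If $t'+1/n\le t''\le t$ and $\xi=(B(t'')-B(t'))/\sqrt{t''-t'}$, then $|W(t'')-W(t')|_\infty=\tO(\sqrt{t''-t'})$ and
\begin{multline*}
\big\langle\xi,\ \eta(W(t))-\eta(W(t'))-\eta'(W(t'))(B(t)-B(t''))\big\rangle-\sqrt{t''-t'}\,\dv\eta(W(t))\\
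=\tO\big(\sqrt n\,(\sqrt{t''-t'}+t-t')\big).
\end{multline*}

(d) Consider polynomially many sequences $(\mathsf a_j)$ of vectors, each of polynomially bounded norm and determined by the past of step $j$. Then $|\sum_{j\le k}\ip{\mathsf a_j}{\xi_j}|=\tO\big(n^{-2}+(\sum_{j\le k}|\mathsf a_j|^2)^{1/2}\big)$.

(e) $|\mc S(\lambda,p,0)|=\tO(\sqrt K)$, and $|\mc S(\lambda,p,0)-\mc S(\lambda',p',0)|\le\tO(\sqrt{K/n})\big(|p-p'|+\sqrt n|\lambda-\lambda'|\big)$.

(f) If $\mc L$ is defined as in Step 4, with $(\lambda,p)$ in place of $(\lambda_l,p_l)$, then $\|\proj_{\ge J}\mc L\proj_{S_J}\|=\tO(\sqrt{K/n})$ for all $J\le K$.
\end{lem}

\begin{IEEEproof}
The $\xi_j$ are independent standard Gaussian vectors, independent of $\beta$. We use standard Gaussian and Bernstein inequalities \cite{Ver}.

(a) In the basis $(b_j)$, the matrix $\sqrt n(G-\Xi)$ is $\mathrm{diag}(\chi_j-\sqrt n)$ minus a triangular matrix with independent $\mc N(0,1)$ entries. The rows of $\Xi$ have norm $\tO(\sqrt{K/n})$. For fixed unit coefficients $(v_j)$, the norm $|\sum_jv_j\xi_j|_4$ has mean $O(n^{1/4})$ and is $1$-Lipschitz. A net of the unit sphere adds only $O(\sqrt K)$.

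(b) For fixed coordinates, the summands are independent and sub-exponential. Apply Bernstein's inequality on a net of mesh $n^{-10}$, which has $n^{O(K)}$ points. The last claim follows from (a) and H\"older's inequality with exponents $2,4,4$.

(c) For fixed times, both expressions are sums of independent centered terms over sections. For the second, the centering is Gaussian integration by parts. By Taylor's theorem, the terms are bounded by $\sqrt{|t-t'|}$ and by $\sqrt{t''-t'}+t-t'$ respectively, times a fixed polynomial in the absolute values of standard Gaussian variables. Truncate these variables at $\log n$, and apply Hoeffding's inequality on a grid of mesh $n^{-10}$. The Brownian modulus of continuity handles the times off the grid and the bound on $|W(t'')-W(t')|_\infty$.

(d) Apply the exponential martingale inequality at each of the $O(\log n)$ dyadic values of $\sum_j|\mathsf a_j|^2$.

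(e) The term $G^*\beta'=(\chi_0/\sqrt n-1)\beta'$ has norm $\tO(1)$ and does not depend on $(\lambda,p)$. Test the rest of $\mc S(\lambda,p,0)$ against $v\in S_K$. By Gaussian integration by parts, the Gaussian value is zero for all $(\lambda,p)$. So the Gaussian values of its derivatives in $\lambda$ and $p$ are zero too. All these expressions are linear combinations of sums of the form in (b), which gives both bounds.

(f) Condition on the past of step $J$, which determines $S_J$. Fix $\lambda$, the coordinates of $p$, a unit vector $x\in S_J$, and unit coordinates $v$ supported on $j\ge J$. Then $\ip{v}{\mc Lx}$ is a sum of conditionally independent terms over sections. Each is centered, by integration by parts in $\xi_J,\dots,\xi_K$, and is sub-Gaussian with parameter $O(|x_\ell|/\sqrt n)$. So the sum is sub-Gaussian with parameter $O(n^{-1/2})$. Take a union bound over $J$ and over a net of $n^{O(K)}$ parameter values.
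\end{IEEEproof}

\end{document}
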